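\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\ser}[1]{\langle #1\rangle}
\newcommand{\dg}{\mathrm{d}}
\newcommand{\Tr}{\mathsf{T}}

\begin{document}

\title{A Sharp Time Step Condition for the Microscopic Derivation\\
of Mean Field Game Models with Gevrey Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frank, Herty and Trimborn formally derived mean field game systems by applying dynamic programming with a small time step $\tau$ to deterministic games of $N$ players, who have quadratic control costs and interact through an empirical moment. We determine how small $\tau$ may be for this derivation to be valid. Let the data have uniform Gevrey bounds of order $s>1$ in the state variables and be Lipschitz in time. If $N\tau^{s-1}$ stays bounded away from zero, then on a short horizon the discrete game has a unique feedback Nash equilibrium, which converges to the mean field game at the rate $1/N+\tau$. This condition cannot be weakened. For every sequence with $N\to\infty$ and $N\tau^{s-1}\to0$ we construct one public good model in the same Gevrey class such that, along a subsequence, arbitrary uniformly Lipschitz motions of the players are approximated by exact, discontinuous feedback Nash equilibria. The mean field game of this model has a unique solution, in which nobody moves.
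\end{abstract}

\section{Introduction}

Mean field games (MFG) were introduced in \cite{LL,HMC} to describe Nash equilibria of many weakly interacting agents. An MFG model consists of a backward Hamilton--Jacobi--Bellman equation for the value $h$ of one agent and a forward transport equation for the distribution $g$ of all agents. We study the deterministic model
\begin{subequations}\label{MFG}
\begin{align}
&\partial_t h+\Big(f+\bar m\int u\,dg\Big)\cdot\nabla_x h+\frac{\widehat\alpha}{2}u^2
 =l+\frac{\bar\alpha}{2}\int u^2\,dg,
 \qquad u=\frac{1}{\widehat\alpha}\,\widehat m\cdot\nabla_x h,\label{HJB}\\
&\partial_t g+\operatorname{div}_x\Big(\Big(f+\widehat m\,u+\bar m\int u\,dg\Big)g\Big)=0,\\
&g(0)=g_0,\qquad h(T,x)=p\Big(x,\int\Phi\,dg(T)\Big),
\end{align}
\end{subequations}
in which $f,\widehat m,\bar m,l$ are evaluated at $(t,x,\int\Phi\,dg(t))$. This is the \emph{non-local coupling} of Frank, Herty and Trimborn \cite{FHT}. For $\bar m=0$ and $\bar\alpha=0$ it is their classical coupling. They obtain \eqref{MFG} from the Bellman principle of an $N$-player game with time step $\tau$, by discarding terms of order $1/N$ and letting $\tau\to0$. Their argument is formal and imposes no relation between $N$ and $\tau$. We ask how far it can be made rigorous.

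Feedback equilibria are known to converge to (possibly weak) mean field equilibria when each player is driven by nondegenerate noise \cite{CDLL,Lacker}. For deterministic games there are convergence results for open-loop strategies \cite{FS}, and linear-quadratic games are treated in \cite{HZ}. The general deterministic feedback problem is delicate, because its Hamilton--Jacobi system can be ill-posed \cite{BS}. Fudenberg and Levine \cite{FL} compare open- and closed-loop equilibria of large games with a fixed number of periods. Closest to our question is the work of H\"ofer, Soner and Y{\i}lmaz \cite{HSY} on stochastic games with finitely many states. On short horizons they prove uniqueness and mean field convergence for every sufficiently small time step, with a smallness condition independent of $N$. In the opposite direction, punishments produce equilibria without an MFG limit in finite state games \cite{DGG} and in ergodic games with memory \cite{CR}.

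We show that in the setting of \cite{FHT} the time step must not be too \emph{small}. For data of Gevrey order $s>1$ on short horizons, the critical scale is
\[
\tau\sim N^{-1/(s-1)} .
\]
Above this scale we justify \eqref{MFG} in any dimension, with state dependent coefficients and an explicit rate. Below it we give an example in which the equilibrium property places asymptotically no restriction on the (uniformly Lipschitz) trajectories. In particular, if $\tau\le N^{-\kappa}$ for some $\kappa>0$, the derivation fails for certain $C^\infty$ data, however short the horizon. To our knowledge neither the threshold nor the example has appeared before.

The convergence proof uses majorant series with a shrinking radius, as in the abstract Cauchy--Kovalevskaya theorem \cite{Nirenberg}. The observation that an unstable scheme can converge for analytic data goes back at least to Dahlquist \cite{Dahlquist}. The example is a dynamic public good game, see \cite{FN}. It uses the idea of Beno\^it and Krishna \cite{BK} that multiple equilibria near the end of a finite game can support rewards and punishments earlier on. Discontinuous Markov strategies are also the source of indeterminacy in the savings model of Krusell and Smith \cite{KS}. In our example the last stage has a unique equilibrium, and the backward recursion itself creates the multiplicity from an exponentially small perturbation.

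The results are stated in Section~\ref{SecBack}. Convergence is proved in Section~\ref{SecConv}, and the example is treated in Section~\ref{SecEx}.

\section{Background and Main Results}\label{SecBack}

\paragraph{Microscopic Game Model}
Let $0<T\le1$, $n\in\mathbb N$, $\tau=T/n$ and $t_k=k\tau$. There are $N\ge2$ players with states $\bx=(x_1,\dots,x_N)\in\R^{dN}$ and controls $u=(u_1,\dots,u_N)\in\R^N$. They interact through the moment
\[
\rho=\rho(\bx)=\frac1N\sum_{j=1}^N\Phi(x_j),\qquad \Phi:\R^d\to\R .
\]
If $u$ is played at time $t_k$ in the state $\bx$, the next state $\bx^+$ is
\begin{equation}\label{dyn}
x_i^+=x_i+\tau\Big(f(t_k,x_i,\rho)+\widehat m(t_k,x_i,\rho)\,u_i
+\frac{\bar m(t_k,x_i,\rho)}{N}\sum_{j\ne i}u_j\Big).
\end{equation}
Here $f,\widehat m,\bar m$ take values in $\R^d$. The terminal payoff of player $i$ is $V_i^n(\bx)=p(x_i,\rho)$. Given continuation values $V^{k+1}$, the \emph{stage game} at $(t_k,\bx)$ has the payoffs
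\begin{equation}\label{stage}
J_i^k(\bx,u)=V_i^{k+1}(\bx^+)-\tau\Big(l(t_k,x_i,\rho)+\frac{\widehat\alpha}{2}u_i^2
+\frac{\bar\alpha}{2N}\sum_{j\ne i}u_j^2\Big),
\end{equation}
where $\widehat\alpha>0$ and $\bar\alpha\ge0$. The players maximize. These are the discrete dynamics and costs of \cite[Section 3]{FHT}, in the scaling for which the limit is carried out there.

\paragraph{Nash Equilibria}
We use Markov perfect equilibria in pure strategies.

\begin{definition}
Maps $u^k:\R^{dN}\to\R^N$, $0\le k<n$, form a feedback Nash equilibrium if $u^k(\bx)$ is a Nash equilibrium of the stage game \eqref{stage} for every $k$ and $\bx$, where the values are defined backwards by $V_i^k(\bx)=J_i^k(\bx,u^k(\bx))$.
\end{definition}

We write $\bx^k$ for the resulting trajectory, $\mu^N_{\bx}=\frac1N\sum_i\delta_{x_i}$ for the empirical measure, and $W_1$ for the Wasserstein distance of order one.

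\paragraph{Regularity Assumptions}
Let $s\ge1$ and $\Gamma\ge1$. We say that the data belong to $\mathcal G^s(\Gamma)$ if the following holds. All derivatives in it are taken with respect to $(x,\rho)$.

\begin{assumption}\label{Ass}
Every component $\varphi$ of $f,\widehat m,\bar m,Dl,Dp,D\Phi$ satisfies
\[
\sup|\partial^{\kappa}\varphi|\le\Gamma^{|\kappa|+1}\,(|\kappa|!)^s
\qquad\text{for all multi-indices }\kappa .
\]
The components of $f,\widehat m,\bar m,l$ and their first derivatives are $\Gamma$-Lipschitz in $t$.
\end{assumption}

A \emph{solution} of \eqref{MFG} consists of a $C^1$ function $h$ with bounded continuous $\nabla_xh$ and $\nabla_x^2h$, and a $W_1$-continuous curve $g$ of probability measures that solves the transport equation weakly.

\paragraph{Main Result}
We first state the range in which the derivation is correct.

\begin{theorem}\label{ThmConv}
There are $T_0,C>0$, depending only on $s,\Gamma,d,\widehat\alpha,\bar\alpha$, with the following property. Suppose that the data belong to $\mathcal G^s(\Gamma)$, that $T\le T_0$, and that
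\begin{equation}\label{CFL}
N\tau^{s-1}\ge C\,T^s .
\end{equation}
Then the game has exactly one feedback Nash equilibrium. For every $g_0$ with finite first moment, \eqref{MFG} has exactly one solution, and for every $\bx^0$
\[
\max_{0\le k\le n}W_1\big(\mu^N_{\bx^k},g(t_k)\big)
+\frac1N\sum_{i=1}^N\big|V_i^0(\bx^0)-h(0,x_i^0)\big|
\le C\Big(W_1(\mu^N_{\bx^0},g_0)+\frac1N+\tau\Big).
\]
\end{theorem}

To see that \eqref{CFL} is sharp we use the \textbf{public good model}
\begin{equation}\label{PG}
d=1,\quad \Phi(x)=x,\quad f=\bar m=\bar\alpha=0,\quad
\widehat m=\widehat\alpha=1,\quad p=\rho,\quad l=l(t,\rho).
\end{equation}
Since $l$ and $p$ do not depend on $x$, differentiating \eqref{HJB} shows that $\partial_xh=0$ along every characteristic. Hence \eqref{MFG} has a unique solution on every horizon, with $u=0$ and $g(t)=g_0$.

\begin{definition}
A game of the form \eqref{PG} is $(L,\varepsilon)$-indeterminate if for all $L$-Lipschitz curves $y_1,\dots,y_N:[0,T]\to\R$ there is a feedback Nash equilibrium whose trajectory from $x_i^0=y_i(0)$ satisfies $|x_i^k-y_i(t_k)|\le\varepsilon$ for all $i$ and $k$.
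\end{definition}

\begin{theorem}\label{ThmFolk}
Let $s>1$ and $0<T\le1$, and put $\sigma=(N\tau^{s-1})^{1/s}$. For every integer $L\ge1$ there are constants $N_0(L)$ and $C=C(L,s)$ such that the following holds for the model \eqref{PG}.
\begin{itemize}
\item[i)] For every $N\ge N_0(L)$ and every $n$ there is a cost $l$, with data in $\mathcal G^s(1)$, for which the game is $(L,C\sigma)$-indeterminate.
\item[ii)] Let $(N_j,n_j)$ be any sequence with $N_j\to\infty$ and $\sigma_j\to0$. Then there are a subsequence and a single cost $l\in C^\infty([0,T]\times\R)$, with data in $\mathcal G^s(1)$, such that for every $L$ all games of the subsequence with $N_j\ge N_0(L)$ are $(L,C\sigma_j)$-indeterminate.
\end{itemize}
\end{theorem}

Take $y_i(t)=x_i^0+t$ in part i). If $N\tau^{s-1}\le c\,T^s$ with $c$ small, the equilibrium ends at distance at least $T/2$ from the MFG solution. Thus only the constant in \eqref{CFL} can be improved. For fixed data we obtain an equivalence.

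\begin{corollary}
Let $s>1$, let $T$ be fixed, and let $N_j\to\infty$ and $\tau_j\to0$. The following are equivalent.
\begin{itemize}
\item[a)] $\liminf_j N_j\tau_j^{s-1}>0$.
\item[b)] For all $\Gamma$ and all data in $\mathcal G^s(\Gamma)$ there is $T_1\in(0,T]$ with this property. For large $j$, the subgames starting at grid times in $[T-T_1,T]$ have feedback Nash equilibria. The $W_1$-distance between their empirical measures and the MFG solution with the same initial time and measure tends to zero, uniformly in time, in the initial condition and in the equilibrium.
\end{itemize}
\end{corollary}

\begin{proof}
If a) holds, choose $T_1\le T_0$ with $CT_1^s<\liminf_jN_j\tau_j^{s-1}$ and apply Theorem~\ref{ThmConv} to the subgames. If a) fails, apply Theorem~\ref{ThmFolk} ii) with $y_i(t)=t$ to a subsequence on which $\sigma_j\to0$. On $[T-T_1,T]$ every player then moves by $T_1+o(1)$, while the MFG solution is at rest.
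\end{proof}

\section{Convergence Result}\label{SecConv}

Each step of the Bellman recursion loses one derivative, because $V^k$ contains the controls of the other players and these contain $DV^{k+1}$. We show that, in suitable norms, the lost derivative carries the factor $\tau/N$. The whole recursion then uses up a radius of analyticity of order $T/N$. It involves only about $n$ derivatives, and up to that order Gevrey functions behave like analytic functions of radius $n^{1-s}$. Comparing the two radii gives \eqref{CFL}.

\paragraph{Mean Field Norms}
An \emph{array} of order $\ell\ge1$ is a family $F=(F_I)$, $I\in\{1,\dots,N\}^\ell$, of smooth functions of $N$ vector variables which are bounded together with each derivative. The values are vectors or multilinear maps, measured in the operator norm. Arrays of order two are called matrices. The derivative $DF=(\partial_{x_j}F_I)_{I,j}$ has order $\ell+1$.

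For a partition $\mathcal P$ of the $\ell$ index positions into $|\mathcal P|$ blocks, let $e_{\mathcal P}(I)=N^{1-|\mathcal P|}$ if $I$ is constant on each block, and $e_{\mathcal P}(I)=0$ otherwise. Define
\[
\|F\|=\inf\Big\{\sum_{\mathcal P}c_{\mathcal P}:\ c_{\mathcal P}\ge0,\
|F_I(\bx)|\le\sum_{\mathcal P}c_{\mathcal P}\,e_{\mathcal P}(I)\text{ for all }I,\bx\Big\},
\qquad
\ser F(r)=\sum_{q\ge0}\|D^qF\|\frac{r^q}{q!}.
\]
For $\ell=1$ this is the supremum norm. For matrices it measures bounds of the form $|F_{ij}|\le c_1\delta_{ij}+c_2/N$. The series $\ser F$ is formal, and $\ll$ denotes coefficientwise inequality. Note that $\ser{DF}=\ser F'$.

\begin{lemma}\label{LemRules}
The following rules hold.
\begin{itemize}
\item[i)] For $F$ of order at least two, summing over one index or setting two indices equal does not increase $\ser F$.
\item[ii)] A product with one shared index satisfies $\ser{(F_{Ij}G_{jJ})_{I,j,J}}\ll\ser F\ser G$.
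\item[iii)] Matrices satisfy $\ser{(\sum_{j\ne i}Z_{ij}Y_{ji})_i}\ll\frac1N\ser Z\ser Y$.
\item[iv)] If $D\Psi$ is an array, then $\ser{F\circ\Psi}\ll\ser F\circ\big(r\ser{D\Psi}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Summing $e_{\mathcal P}$ over one index gives exactly the weight of the partition with that position deleted. A diagonal entry is bounded by the sum of the absolute values over one of the two indices. This gives i).

If $e_{\mathcal P}$ and $e_{\mathcal Q}$ share one index, their product is the weight of the joined partition, which has $|\mathcal P|+|\mathcal Q|-1$ blocks. So the norm is submultiplicative for such products, and the Leibniz rule gives ii).

For $i\ne j$, the product $e_{\mathcal P}(i,j,I)\,e_{\mathcal Q}(j,i,J)$ vanishes unless both partitions separate their first two positions. In that case the joined partition has $|\mathcal P|+|\mathcal Q|-2$ blocks, and the product is $1/N$ times its weight. The Leibniz rule and i) give iii).

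In Fa\`a di Bruno's formula for $D^q(F\circ\Psi)$, a partition of the $q$ derivatives into blocks of sizes $q_1,\dots,q_b$ contributes $(D^bF)\circ\Psi$ contracted with $D^{q_1}\Psi,\dots,D^{q_b}\Psi$, each through one index. The norm of this term is at most $\|D^bF\|\prod_c\|D^{q_c}\Psi\|$. Hence $\ser{F\circ\Psi}\ll\ser F\circ\int_0^r\ser{D\Psi}$, which implies iv).
\end{proof}

For a matrix $Z$ let $Z^{\dg}=(Z_{ii})_i$, and put
\[
[Z]=\ser Z+\ser{D(Z^{\dg})}+\frac1N\ser{DZ}\ \ll\ \ser Z+2\ser Z' .
\]
Write $(ZY)_{ii}=Z_{ii}Y_{ii}+\sum_{j\ne i}Z_{ij}Y_{ji}$ and differentiate rule iii) in $r$. This yields
\[
\ser{D((ZY)^{\dg})}\ll\ser{D(Z^{\dg}Y^{\dg})}+\frac1N\big(\ser{DZ}\ser Y+\ser Z\ser{DY}\big).
\]
Together with i) and ii) we obtain
\begin{align}
[ZY]&\ll2\,[Z]\,[Y],\label{alg}\\
[ZY]&\ll2\,[Z]\Big(\ser Y+\frac1N\ser Y'\Big)\qquad\text{if }Z^{\dg}=0.\label{gain}
\end{align}

We denote by $\gamma$ any series of the form
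\begin{equation}\label{gev}
\gamma(r)=\sum_{q\ge0}C_0^{q+1}(q!)^{s-1}r^q,
\end{equation}
where $C_0\ge1$ depends only on $s,\Gamma,d,\widehat\alpha,\bar\alpha$ and may increase from line to line. Sums, products and derivatives of such series are majorized by such a series. So is $\gamma\circ(r\gamma)$, because $b!\,q_1!\cdots q_b!\le q!$ when $b+q_1+\dots+q_b=q$, and there are at most $2^q$ such tuples.

Fix $k$ and write $f_i=f(t_k,x_i,\rho(\bx))$, and likewise for the other data. Define the matrices
\[
M_{ii}=\widehat m_i,\qquad A_{ii}=\widehat\alpha,\qquad
M_{ij}=\frac{\bar m_i}{N},\qquad A_{ij}=\frac{\bar\alpha}{N}\qquad(j\ne i).
\]
Then \eqref{dyn} reads $\bx^+=\bx+\tau(f+Mu)$. The data are compositions with the map $\Xi(\bx)=(x_i,\rho(\bx))_i$. A derivative of $\rho$ of positive order vanishes unless all its indices coincide, and then it is $1/N$ times a derivative of $\Phi$. Thus $\ser{D\Xi}\ll\gamma$. The derivatives of the outer functions vanish unless all indices coincide. Assumption~\ref{Ass} and Lemma~\ref{LemRules} therefore give, uniformly in $N$ and $k$,
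\begin{equation}\label{data}
\ser f+\ser M+\ser A+\ser{Dl}+\ser{Dp}\ll\gamma .
\end{equation}

\paragraph{Discrete Bellman Principle}
Let $Z^k=DV^k$, that is $Z^k_{ij}=\partial_{x_j}V_i^k$, and let $E^k=1+[Z^k]$.

\begin{lemma}\label{LemStep}
There is a constant $c_0>0$ such that the following holds. Suppose that $Z^{k+1}$ is an array and $\tau E^{k+1}(0)\le c_0$. Then each stage game at time $t_k$ has exactly one Nash equilibrium $u(\bx)$, and $u$ and $Z^k$ are arrays. With $\Psi(\bx)=\bx+\tau(f+Mu)(\bx)$, $\tilde Z=Z^{k+1}\circ\Psi$ and $\tilde E=1+[\tilde Z]$ we have
\begin{align}
\tilde E&\ll(1+\tau\gamma\tilde E)\cdot\big(E^{k+1}\circ(r+\tau r\gamma\tilde E)\big),\label{rec1}\\
E^k&\ll\tilde E+\tau\gamma\tilde E^2+\frac{\tau}{N}\,\gamma\tilde E\tilde E'.\label{rec2}
\end{align}
\end{lemma}

\begin{proof}
Freeze $\bx$, so that $f$ and $M$ are constant. Then
\[
\partial_{u_i}J_i^k=\tau\widehat\alpha\,(\mathcal R_i(u)-u_i),\qquad
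\mathcal R(u)=\widehat\alpha^{-1}\big(Z^{k+1}(\bx+\tau(f+Mu))\,M\big)^{\dg}.
\]
By \eqref{alg} at $r=0$ and Lemma~\ref{LemRules} i), the Lipschitz constant of $\mathcal R$ in the maximum norm is at most $2\tau E^{k+1}(0)\|M\|^2/\widehat\alpha$. This is at most $1/2$ if $c_0$ is small. Hence $J_i^k$ is strictly concave in $u_i$, and the Nash equilibria are the fixed points of $\mathcal R$. There is exactly one. It is bounded, and by the implicit function theorem it is smooth in $\bx$ with bounded derivatives.

Now let $\bx$ vary and define
\[
S_{ij}=\partial_{x_j}f_i+\sum_a(\partial_{x_j}M_{ia})u_a,\qquad
G_{ij}=(\tilde ZM)_{ij}-A_{ij}u_j .
\]
The equilibrium condition is $G^{\dg}=0$, or $\widehat\alpha u=(\tilde ZM)^{\dg}$. By \eqref{alg} and \eqref{data} we have $\ser u+\ser{Du}\ll\gamma\tilde E$, and therefore
\begin{equation}\label{bounds}
\ser u+\ser{Du}+\ser{D(f+Mu)}+[S]+[G]\ll\gamma\tilde E .
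\end{equation}
In particular $\ser{D\Psi}\ll1+\tau\gamma\tilde E$. The chain rule and Lemma~\ref{LemRules} iv), applied to the three terms of $[\tilde Z]$, give \eqref{rec1}.

Differentiating $V_i^k(\bx)=J_i^k(\bx,u(\bx))$ gives
\begin{equation}\label{Zrec}
Z^k=\tilde Z+\tau\big(\tilde ZS-Dl+G\,Du\big).
\end{equation}
We estimate $\tilde ZS$ by \eqref{alg}. Since $G^{\dg}=0$, we may estimate $G\,Du$ by \eqref{gain}, and \eqref{bounds} gives
\[
[G\,Du]\ll2\gamma\tilde E\Big(\gamma\tilde E+\frac1N(\gamma\tilde E)'\Big).
\]
After enlarging $\gamma$ we arrive at \eqref{rec2}.
\end{proof}

\begin{lemma}\label{LemUnif}
Under the assumptions of Theorem~\ref{ThmConv} there is exactly one feedback Nash equilibrium. The norms of $Z^k,\tilde Z,u,Du,S,G$ are bounded uniformly in $k$, $n$ and $N$.
\end{lemma}

\begin{proof}
Fix $\gamma$ such that \eqref{rec1}, \eqref{rec2} and $E^n\ll\gamma$ hold. Let $\Tr_q$ denote truncation after degree $q$. For series with nonnegative coefficients and $r\ge0$, the truncation of a product or composition is at most the product or composition of the truncations.

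Put $C_1=2C_0$ and $C_2=4C_1^2$. Since $q!\le n^q$ for $q\le n$,
\[
\Tr_n\gamma(r)\le C_1\qquad\text{for }0\le r\le r_*:=n^{1-s}/C_1 .
\]
Let $T_0\le\min\{1/(24C_1^2),\,c_0/(2C_1)\}$, so that $C_2T\le1/6$. Define
\[
r_0=0,\qquad r_k'=r_k+\frac{C_2\tau}{N},\qquad r_{k+1}=(1+C_2\tau)\,r_k' .
\]
Then $r_n\le2C_2T/N$. This is at most $r_*$ if \eqref{CFL} holds with $C\ge2C_1C_2$. We prove by backward induction that $V^k$ is uniquely determined and that
\begin{equation}\label{ind}
\Tr_kE^k(r_k)\le C_1+24C_1^3(T-t_k)\le2C_1 .
\end{equation}
For $k=n$ this follows from $E^n\ll\gamma$. Suppose it holds for $k+1$. Then Lemma~\ref{LemStep} applies. Let $P$ be the polynomial $\Tr_{k+1}\tilde E$.

At $r=0$, inequality \eqref{rec1} gives $P(0)\le2C_1(1+\tau C_1P(0))$, so $P(0)\le3C_1$. If $0\le r\le r_k'$ and $P(r)\le4C_1$, then \eqref{rec1} gives
\begin{equation}\label{boot}
P(r)\le(1+C_2\tau)\,\Tr_{k+1}E^{k+1}(r_{k+1})\le3C_1 .
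\end{equation}
By continuity, \eqref{boot} holds on all of $[0,r_k']$. Using \eqref{rec2}, the convexity of $P$ on $[0,\infty)$ and \eqref{boot}, we get
\begin{align*}
\Tr_kE^k(r_k)&\le P(r_k)+\frac{C_2\tau}{N}P'(r_k)+16C_1^3\tau\\
&\le P(r_k')+16C_1^3\tau
\ \le\ \Tr_{k+1}E^{k+1}(r_{k+1})+24C_1^3\tau .
\end{align*}
This proves \eqref{ind}. The remaining bounds follow from \eqref{bounds} at $r=0$.
\end{proof}

\paragraph{Mean Field Limit}
It remains to compare the equilibrium trajectory with the characteristics of \eqref{MFG}.

\begin{proof}[Proof of Theorem~\ref{ThmConv}]
Let $X(0)$ be a random variable with law $g_0$. The characteristic system is
\begin{equation}\label{char}
\begin{aligned}
\dot X&=f+\widehat m\,U+\bar m\,\E U, & U&=\widehat m\cdot\Pi/\widehat\alpha,\\
-\dot\Pi&=\Pi\,\big(D_xf+U\,D_x\widehat m+(\E U)\,D_x\bar m\big)-\nabla_xl,\qquad & \Pi(T)&=\nabla_xp,
\end{aligned}
\end{equation}
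where $\Pi$ is a row vector and the data are evaluated at $(t,X,\E\Phi(X))$. On the set $|\Pi|\le\sup|\nabla_xp|+1$ the right-hand sides are bounded, and they are Lipschitz for the $L^1$ norm. For small $T_0$, integrating first the forward and then the backward equation is therefore a contraction, and \eqref{char} has a unique bounded solution.

Freeze the functions $\E\Phi(X)$, $\E U$ and $\E U^2$. For small $T_0$ the method of characteristics solves \eqref{HJB}, with $\Pi=\nabla_xh(t,X)$. Together with the law $g(t)$ of $X(t)$ this is a solution of \eqref{MFG}. Conversely, every solution of \eqref{MFG} yields a solution of \eqref{char}, by following its velocity field and differentiating \eqref{HJB}. So \eqref{MFG} is uniquely solvable.

Along the equilibrium trajectory put $\Pi_i^k=Z^k_{ii}(\bx^k)$ and $\bar u^k=\frac1N\sum_ju_j^k$. Take diagonal entries in \eqref{Zrec} and use $\widehat\alpha u=(\tilde ZM)^{\dg}$. By Lemma~\ref{LemRules} iii) and Lemma~\ref{LemUnif}, all sums over $j\ne i$ in these diagonal entries are $O(1/N)$. Since also $G^{\dg}=0$ and $\partial_{x_i}\rho=O(1/N)$, we find
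\begin{align*}
\widehat\alpha\,u_i^k&=\widehat m\cdot\Pi_i^{k+1}+O(1/N),\\
(x_i^{k+1}-x_i^k)/\tau&=f+\widehat m\,u_i^k+\bar m\,\bar u^k+O(1/N),\\
(\Pi_i^k-\Pi_i^{k+1})/\tau&=\Pi_i^{k+1}\big(D_xf+u_i^kD_x\widehat m+\bar u^kD_x\bar m\big)-\nabla_xl+O(1/N),
\end{align*}
with the data evaluated at $(t_k,x_i^k,\rho(\bx^k))$. Moreover $\Pi_i^n=\nabla_xp+O(1/N)$.

Choose a uniformly distributed index $\iota$, coupled with $X(0)$ so that $\E|X(0)-x_\iota^0|=W_1(\mu^N_{\bx^0},g_0)$. The piecewise linear interpolation of $(x_\iota^k,\Pi_\iota^k)$ solves \eqref{char} up to errors of order $1/N+\tau$. Let $\Delta_X$ and $\Delta_\Pi$ be the suprema in time of its $L^1$ distances from $X$ and $\Pi$. Integration gives
\begin{align*}
\Delta_X&\le W_1(\mu^N_{\bx^0},g_0)+CT(\Delta_X+\Delta_\Pi)+C(1/N+\tau),\\
\Delta_\Pi&\le C\Delta_X+CT\Delta_\Pi+C(1/N+\tau).
\end{align*}
For small $T_0$ both distances obey the asserted bound, and so does the Wasserstein distance. Finally, \eqref{HJB} gives
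\[
h(0,X(0))=p\big(X(T),\E\Phi(X(T))\big)-\int_0^T\Big(l+\frac{\widehat\alpha}{2}U^2+\frac{\bar\alpha}{2}\E U^2\Big)dt,
\]
and $V_\iota^0(\bx^0)$ is the corresponding sum along the discrete trajectory. The controls are bounded and $l,p,h$ are Lipschitz in the state variables, so the estimate for the values follows.
\end{proof}

\begin{remark}\label{RemSmooth}
Suppose that the derivatives in Assumption~\ref{Ass} are bounded, without Gevrey bounds. Then $\gamma$ is some other formal series, still independent of $N$ and $n$. The proof applies with $C_1=\gamma(0)+1$ and a sufficiently small $r_*=r_*(n)$. Hence the estimate of Theorem~\ref{ThmConv} holds for $N\ge N_1(n)$, with $T_0$ and $C$ independent of $n$. On short horizons it is thus legitimate for all such data to let first $N\to\infty$ and then $\tau\to0$.
\end{remark}

\section{Public Good Model}\label{SecEx}

We turn to the model \eqref{PG}. Each player pays for her own control, and everybody benefits from the terminal mean. We construct the equilibrium backwards in time, and all values will depend on $\bx$ only through $\rho$. In a first phase a tiny oscillation at least doubles at each step, until the stage game has both good and bad equilibria. In a second phase we use these as reward and punishment. A lattice of values of $\rho$ records whether somebody has deviated in the previous step, so no memory is needed.

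Throughout this section $L\ge1$ is an integer, $N\ge32$, and
\[
\beta=\frac{\tau}{N},\qquad \theta=1-\frac1N,\qquad B_*=4L^2 .
\]

\begin{definition}
We call $V^k$ \emph{periodic with profile $w$} if, for some constant $c$ and all $i$,
\[
V_i^k=\rho+c+\beta\,w(\rho/\beta),
\]
where $w$ is bounded, upper semicontinuous and $\frac18$-periodic. We call $V^k$ a \emph{comb of depth $B$} if there are a translate $\Lambda$ of $2B_*\beta\Z$, constants $c_i$ and a $C^1$ function $\Theta$ with $|\Theta'-1|\le(T-t_k)/2$ such that, for all $i$,
\[
V_i^k=\Theta(\rho)+c_i\quad\text{if }\rho\in\Lambda,\qquad
V_i^k\le\Theta(\rho)+c_i-\frac{\tau B^2}{2}\quad\text{if }\rho\notin\Lambda .
\]
\end{definition}

\paragraph{Growth of Oscillations}
For a profile $w$ define
\[
\phi(z)=\max_{a\in\R}\Big(w\Big(z+\frac aN\Big)-\frac{a^2}{2N}\Big),
\]
and let $\mathcal A(z)$ be the set of maximizers. It is nonempty, and periodicity gives $|a|\le N/16$ on it. Let $a_-$ and $a_+$ be the infimum and supremum of $\bigcup_z\mathcal A(z)$. We measure the oscillation by
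\[
R(w)=a_+-a_- .
\]
We have $\max\phi=\max w$, and $0\in\mathcal A(z)$ at a maximum point of $w$. Thus $a_-\le0\le a_+$. For $a\in\mathcal A(z)$, keeping the point $z+a/N$ fixed shows that
\begin{equation}\label{subgrad}
\phi(z+\eta)\ge\phi(z)+a\eta-\frac N2\eta^2\qquad\text{for all }\eta\in\R.
\end{equation}
It follows that $\phi$ is $R(w)$-Lipschitz, and hence
\begin{equation}\label{osc}
\max\phi-\min\phi\le R(w)/8 .
\end{equation}
Since $\phi$ is continuous and $w$ is upper semicontinuous, the graph of $\mathcal A$ is closed. By periodicity, $a_-$ and $a_+$ are attained.

We shall use the following lower bound. If $w\le\max w-\omega$ on an open interval of length $\lambda$, then
\begin{equation}\label{dip}
R(w)\ge\min\{N\lambda/2,\ 8\omega\}.
\end{equation}
To see this, let $z$ be the midpoint and $a\in\mathcal A(z)$. If $z+a/N$ lies outside the interval, then $|a|\ge N\lambda/2$. Otherwise $\phi(z)\le\max\phi-\omega$, and \eqref{osc} applies.

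\begin{lemma}\label{LemGrow}
Let $l(t_k,\cdot)=0$, and let $V^{k+1}$ be periodic with a profile $w$ such that $R=R(w)>0$. Then one can select stage equilibria with $|u_i|\le1$ such that:
\begin{itemize}
\item[i)] if $R<1/2$, then $V^k$ is periodic with a profile $\tilde w$ satisfying $R(\tilde w)\ge2R$;
\item[ii)] if $R\ge1/2$, then $V^k$ is a comb of depth $(2N)^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $u_i=(1+a_i)/N$, $\bar a=\frac1N\sum_ja_j$ and $\xi=\rho/\beta+1$. The next mean is $\beta(\xi+\bar a)$, and
\[
J_i^k=\rho+c+\beta\Big(1-\frac1{2N}+\frac1N\sum_{j\ne i}a_j+w(\xi+\bar a)-\frac{a_i^2}{2N}\Big).
\]
Hence the common action $a$ is a Nash equilibrium at $\xi$ if and only if $a\in\mathcal A(\xi+\theta a)$. We then call $(\xi,a)$ an equilibrium pair. These pairs form a closed set which is $\frac18$-periodic in $\xi$. Their controls satisfy $|u_i|\le1/N+1/16\le1$, and their payoff is
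\[
\rho+c+\beta\Big(1-\frac1{2N}\Big)+\beta\,Q(\xi,a),\qquad Q(\xi,a)=\theta a+\phi(\xi+\theta a).
\]

\emph{A good equilibrium.} Choose $z_\pm$ with $a_\pm\in\mathcal A(z_\pm)$, and put $\xi_\pm=z_\pm-\theta a_\pm$. Both $(\xi_\pm,a_\pm)$ are equilibrium pairs. By \eqref{osc},
\[
H:=Q(\xi_+,a_+)\ge\theta a_++\max\phi-R/8 .
\]

\emph{Bad equilibria.} We claim that every $\xi\le\xi_-$ belongs to an equilibrium pair with $\xi+\theta a\le z_-$. For $\xi=\xi_-$ take $a=a_-$. For $\xi<\xi_-$, maximize
\[
z\mapsto\phi(z)-\frac{(z-\xi)^2}{2\theta}
\]
over $(-\infty,z_-]$. Because $(z_--\xi)/\theta>a_-$, inequality \eqref{subgrad} with small $\eta<0$ shows that the maximum is not at $z_-$. At an interior maximum point $z$ we have, for small $\eta$ of either sign,
\[
\phi(z+\eta)\le\phi(z)+\frac{z-\xi}{\theta}\,\eta+\frac{\eta^2}{2\theta}.
\]
Comparison with \eqref{subgrad} forces $\mathcal A(z)=\{(z-\xi)/\theta\}$, which proves the claim. These pairs satisfy $\theta a\le\theta a_-+\xi_--\xi$. Since $\theta-\frac18\ge\frac34$, we obtain
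\begin{equation}\label{low}
Q(\xi,a)\le H-\frac34R+(\xi_--\xi).
\end{equation}

\emph{Case ii).} By \eqref{low} on $[\xi_--\frac18,\xi_-]$ and periodicity, every $\xi$ admits an equilibrium with $Q\le H-\frac14$. Select $a_+$ for $\xi\in\xi_++2B_*\Z$, and such a bad equilibrium elsewhere. This gives a comb with $\Theta(\rho)=\rho$ and $\tau B^2/2=\beta/4$, that is $B=(2N)^{-1/2}$.

\emph{Case i).} Consider the compact set consisting of $(\xi_+,a_+)$ and all equilibrium pairs with $\xi\in[\xi_--\frac18,\xi_-]$ that satisfy \eqref{low}. Extend it periodically in $\xi$. The resulting set is closed, bounded in $a$, and has a nonempty fibre over every $\xi$. At each $\xi$ select a pair in the fibre that maximizes $Q$, and call the maximum $\tilde w(\xi)$. This function is bounded, upper semicontinuous and $\frac18$-periodic. As $\xi=\rho/\beta+1$ and $1$ is a period, it is a profile of $V^k$.

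We have $\max\tilde w\ge H$. The interval $(\xi_--R/4,\xi_-)$ is shorter than a period, so it contains at most one translate of $\xi_+$. At all its other points \eqref{low} gives $\tilde w\le H-R/2$. Hence this inequality holds on an open interval of length $R/8$, and \eqref{dip} yields $R(\tilde w)\ge\min\{NR/16,4R\}\ge2R$.
\end{proof}

\paragraph{Reward and Punishment}
Put $\eta_N=(2+2B_*)/N$. Choose $N_0(L)\ge32$ such that
\begin{equation}\label{Nzero}
(2B_*+1)\,\eta_N\le\tfrac12(2N)^{-1/2}\qquad\text{for all }N\ge N_0(L).
\end{equation}

\begin{lemma}\label{LemComb}
Let $N\ge N_0(L)$ and $|\partial_\rho l|\le1/2$. Let $V^{k+1}$ be a comb with lattice $\Lambda$ and depth $B\in[(2N)^{-1/2},B_*]$. Let $b\in\R^N$, and suppose that either $b=0$, or $B=B_*$ and $\max_i|b_i|\le L$. Then one can select stage equilibria with $|u_i|\le B_*$ such that $V^k$ is a comb of depth
\[
\min\big\{B_*,\sqrt{B^2+B/2}\big\}.
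\]
On the lattice of $V^k$ the players use $u=b$, and from every state the next mean lies in $\Lambda$.
\end{lemma}

\begin{proof}
Bars denote averages over the players. We first show that every $u$ with
\begin{equation}\label{enforce}
\max_i|u_i|\le B-\frac2N,\qquad \rho+\tau\bar u\in\Lambda
\end{equation}
is a Nash equilibrium of the stage game. Suppose that player $i$ changes her control to $u_i+\zeta$ with $\zeta\ne0$. The next mean moves by $\beta\zeta$. Since $|\Theta'|\le3/2$, her gain is at most
\[
\tfrac32\beta|\zeta|+\tau|u_i||\zeta|-\tfrac\tau2\zeta^2\le\tau\big(B|\zeta|-\tfrac12\zeta^2\big),
\]
and this bound decreases by $\tau B^2/2$ if the mean leaves $\Lambda$. If it leaves $\Lambda$, the gain is therefore at most $-\frac\tau2(|\zeta|-B)^2\le0$. If it stays in $\Lambda$, then $|\zeta|\ge2B_*\ge2B$, and the gain is again nonpositive.

Now define
\[
\tilde\Lambda=\Lambda-\tau\bar b,\qquad
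\tilde\Theta(\rho)=\Theta(\rho+\tau\bar b)-\tau l(t_k,\rho),\qquad
\tilde c_i=c_i-\tfrac\tau2b_i^2 .
\]
Then $|\tilde\Theta'-1|\le(T-t_k)/2$. For $\rho\in\tilde\Lambda$ the choice $u=b$ satisfies \eqref{enforce} and gives $V_i^k=\tilde\Theta(\rho)+\tilde c_i$.

For $\rho\notin\tilde\Lambda$ choose $v\in[B-\eta_N,B-2/N]$ with $\rho-\tau v\in\Lambda$. This is possible because $\Lambda$ has spacing $2B_*\tau/N$. By \eqref{Nzero},
\[
v\ge B/2,\qquad v^2+v\ge B^2+B-(2B+1)\eta_N\ge B^2+B/2 .
\]
Let every player use $u_i=-v$, which satisfies \eqref{enforce}. In both cases of the lemma $v+\bar b\ge0$. Since $\Theta'\ge1/2$,
\[
V_i^k=\Theta(\rho-\tau v)+c_i-\tfrac\tau2v^2-\tau l(t_k,\rho)
\le\tilde\Theta(\rho)+\tilde c_i-\tfrac\tau2\big(v^2+v+\bar b-b_i^2\big).
\]
If $b=0$, the last bracket is at least $B^2+B/2$. If $B=B_*$, it is at least $B_*^2+2L^2-L-L^2\ge B_*^2$.
\end{proof}

We now combine the two phases.

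\begin{proposition}\label{PropFolk}
Let $N\ge N_0(L)$, $K=16\pi N/\tau$, $0<\delta\le1/2$ and $\nu=\lceil\log_2(1/\delta)\rceil$. Suppose that $l$ is $C^1$ in $\rho$ with $|\partial_\rho l|\le1/2$, that
\[
l(t_{n-1},\rho)=\delta\cos(K\rho),
\]
and that $l(t_k,\cdot)=0$ at all grid times with $n-1-\nu\le k\le n-2$. Then the game is $(L,\varepsilon)$-indeterminate with $\varepsilon=C_L\,\tau\,(\nu+\log N)$, where $C_L$ depends only on $L$.
\end{proposition}

\begin{proof}
We go backwards in time and stop when $k=0$ is reached. At time $t_{n-1}$ the only stage equilibrium is $u_i=1/N$. Thus $V^{n-1}$ is periodic with profile $w(\xi)=-N\delta\cos(16\pi\xi)$. With $\lambda=1/16$ and $\omega=N\delta$, inequality \eqref{dip} gives $R(w)\ge\delta$. After at most $\nu-1$ applications of Lemma~\ref{LemGrow} i) we have $R\ge1/2$. One application of part ii) then produces a comb of depth $(2N)^{-1/2}$.

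Next we apply Lemma~\ref{LemComb} with $b=0$. The depth at least doubles while $B\le1/6$. After that, $B^2$ increases by at least $1/12$ per step until it equals $B_*^2$. So, if
\[
k_1:=n-1-\nu-\lceil\log_2N\rceil-12B_*^2
\]
is nonnegative, we can arrange that $V^{k_1}$ is a comb of depth $B_*$.

For $0\le k<k_1$ we apply Lemma~\ref{LemComb} with $b_i=(y_i(t_{k+1})-y_i(t_k))/\tau$. We have now selected a stage equilibrium at every time and state, so we have a feedback Nash equilibrium. At the times $t_k$ with $1\le k<k_1$ the mean lies on the current lattice, whatever the initial state. In these steps each player has exactly the prescribed increment. There are at most $1+n-k_1$ other steps, and each contributes an error of at most $(B_*+L)\tau$. This count also covers the case $k_1\le0$.
\end{proof}

\paragraph{Choice of the Running Cost}
The first phase takes a number of steps that is only logarithmic in $1/\delta$. We can therefore use the exponentially small amplitudes which the Gevrey class requires.

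\begin{proof}[Proof of Theorem~\ref{ThmFolk}]
Fix $\chi\in C_c^\infty((\frac12,\frac32))$ with $0\le\chi\le1$, $\chi(1)=1$ and $|\chi'|\le3$. Put
\[
K=\frac{16\pi N}{\tau},\qquad \delta=\exp(-2sK^{1/s}),\qquad
l_{N,\tau}(t,\rho)=\delta\,\chi\Big(\frac{T-t}{\tau}\Big)\cos(K\rho).
\]
From $\exp(K^{1/s})\ge K^{q/s}/q!$ we get
\begin{equation}\label{amp}
K^{q+q'}\delta\le(q!)^s\,(q'!)^s\qquad\text{for all integers }q,q'\ge0 .
\end{equation}
Hence $|\partial_\rho^{q+1}l_{N,\tau}|\le(q!)^s$. Also $K^2\delta\le1$, so $|\partial_\rho l_{N,\tau}|\le1/K\le1/2$, and the time derivatives of $l_{N,\tau}$ and $\partial_\rho l_{N,\tau}$ are bounded by $3K\delta/\tau\le1$. The data therefore belong to $\mathcal G^s(1)$.

Proposition~\ref{PropFolk} applies to $l_{N,\tau}$. Both $\nu$ and $\log N$ are at most $C_sK^{1/s}$, and
\[
\tau K^{1/s}=(16\pi)^{1/s}\sigma .
\]
This proves i).

For ii), note that $(\nu_j+1)\tau_j\le C_s\sigma_j\to0$. We pass to a subsequence such that
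\[
(\nu_j+1)\tau_j\le\tau_{j-1}/2
\]
and set $l=\sum_jl_{N_j,\tau_j}$. These choices do not involve $L$. Since $\nu_j\ge2$, we have $\tau_j\le\tau_{j-1}/6$, so the summands have disjoint supports in time. The bounds above therefore hold for $l$. By \eqref{amp} and $1/\tau_j\le K_j$, every fixed derivative in $(t,\rho)$ of the $j$-th summand is $O(1/K_j)=O(6^{-j})$. Thus $l\in C^\infty$.

Consider the $j$-th game at the times $T-t=\tau_j,2\tau_j,\dots,(\nu_j+1)\tau_j$. The summands with larger index vanish there, because they are supported in $T-t<\tau_j$. Those with smaller index vanish as well, because they are supported in $T-t>\tau_{j-1}/2$. So $l$ satisfies the hypotheses of Proposition~\ref{PropFolk} for every game of the subsequence with $N_j\ge N_0(L)$.
\end{proof}

\paragraph{Discussion of the public good model}
A formal linearization indicates where the exponent comes from. Near $w=0$ one Bellman step acts on the profile as $w\mapsto w+\theta w'$. This is an explicit Euler step for a transport equation, and it multiplies the mode $e^{\mathrm iK\rho}$ by $1+\mathrm i\theta K\tau/N$. Modes with $K\sim N/\tau$ thus grow by a fixed factor per step. In the Gevrey class they start from an amplitude of about $\exp(-K^{1/s})$, so they become visible after a time of order $\tau K^{1/s}\sim\sigma$. Lemma~\ref{LemGrow} is the nonlinear version of this growth.

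The usual structural hypotheses do not exclude the example. The costs $l$ and $p$ do not depend on $x$, so the monotonicity condition of Lasry and Lions \cite{LL} holds with equality. The horizon may be arbitrarily short, and the controls are bounded by $4L^2$ uniformly in $N$ and $\tau$. If the curves $y_i$ all have the same velocity, the equilibrium is symmetric. This includes $\dot y_i=1$, which is the socially optimal motion when $l=0$.

For the fixed cost of Theorem~\ref{ThmFolk} ii) and a short horizon, Remark~\ref{RemSmooth} shows that letting $N\to\infty$ before $\tau\to0$ still gives the MFG solution. The failure is caused by the relative speed of the two limits.

\section{Conclusion}

For Gevrey data of order $s>1$ and short horizons, the derivation of \eqref{MFG} from the discrete Bellman principle is valid for all data precisely when $N\tau^{s-1}$ stays bounded away from zero. In that regime the feedback equilibrium is unique and the error is $O(1/N+\tau)$. Otherwise there is a smooth model in which, along a subsequence, feedback equilibria approximate arbitrary uniformly Lipschitz motions. No polynomial lower bound $N\ge\tau^{-a}$ is sufficient for all $C^\infty$ data.

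Some questions remain. The equilibria of Theorem~\ref{ThmFolk} are discontinuous in the state, and we do not claim that every equilibrium fails to converge. The fixed cost depends on time, and we have Gevrey bounds for it only in the state variable. We also do not know whether monotonicity allows Theorem~\ref{ThmConv} to be extended to long horizons with the same exponent.

\end{document}
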